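# A short convergence proof for a primal-dual interior point algorithm with an exact and differentiable merit function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorems of Akrotirianakis and Rustem for a primal-dual interior point algorithm based on Fletcher's merit function. As in their work, the functions are twice continuously differentiable, the primal iterates are bounded, and the Hessian approximations are bounded and uniformly positive definite. The gradients of the equality constraints and of the bounds that the iterates approach are assumed linearly independent. Each barrier problem is then solved to the required tolerance in finitely many iterations. The resulting points are bounded, and all their limit points satisfy the first order optimality conditions. One inner product bounds the Newton step and the new multipliers. For a fixed barrier parameter this keeps the iterates away from the boundary, a fact which the original analysis asserts without proof. One identity and one Taylor expansion then settle the line search.

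**Key Words:** Non-linear programming, primal-dual interior point methods, exact penalty functions, global convergence.

## 1 Introduction

Primal-dual interior point methods are widely used for Nonlinear Programming (NLP) problems of the form

$$\min f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^q$ are smooth and need not be convex. Let $A(x)$ be the $q\times n$ Jacobian of $g$, and let $X=\operatorname{diag}(x)$. The first order optimality conditions of (1) are

$$\nabla f(x)-A(x)^Ty-z=0,\qquad g(x)=0,\qquad Xz=0,\qquad x,z\ge0. \tag{2}$$

The methods approach these conditions through the barrier problems

$$\min B(x)=f(x)-\mu\sum_{j=1}^n\log x^{(j)}\quad\text{subject to}\quad g(x)=0, \tag{3}$$

with $\mu>0$ tending to zero.

Akrotirianakis and Rustem [1] proposed such a method. It combines Fletcher's exact penalty function [3], the line search of Powell and Yuan [4], and a dual step rule adapted from Yamashita [8] and Yamashita and Yabe [9]. Theorem 1 of [1] states that the iteration for a fixed $\mu$ terminates. Theorem 2 states that, as $\mu\to0$, the points so obtained are bounded and satisfy (2) in the limit. The analysis takes ten lemmas and a corollary, and refers to [4] and [8] for parts of the argument.

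That analysis also asserts that the logarithmic term keeps the iterates away from the boundary. This needs proof, because the merit function can tend to $-\infty$ there (see Section 3.1). Indeed, Wächter and Biegler [6] showed that line search interior point methods can stall at the boundary when nothing is assumed to prevent it.

In this paper we prove both theorems from three short lemmas, under the smoothness, boundedness, linear independence and positive definiteness assumptions of [1], which are listed in Section 3. Where [1] speaks of the limit point of a bounded sequence, we prove the statement for every limit point. Section 4 shows that the hypotheses of Theorem 2 do not force the whole sequence to converge.

Our approach is to bound the Newton step and the new multipliers *before* anything is known about the distance to the boundary. Linear independence bounds the multipliers linearly in terms of the step. An inner product bounds the square of the step linearly in terms of the step and the multipliers. Hence both are bounded, and the complementarity equation shows that small coordinates must increase. The rest of the analysis takes place on a compact set.

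The idea that the Newton step increases small coordinates is due to Wächter and Biegler [7, Theorem 3]. Qiu and Chen [5, Lemma 4.2 and Theorem 4.3] give a detailed version of that argument. They partition and rescale the Newton system near each limit point, apply perturbation theory for linear systems, and then pass from neighbourhoods to the whole sequence. Lemma 2 below needs none of these steps. Those papers treat other algorithms under other hypotheses, and we do not claim to supersede their results. Lemma 3 condenses the reasoning of [4] and [1], with no splitting of the step into range and null space parts. The eventual acceptance of unit dual steps follows [8] and [1]. Lemma 1 is a standard consequence of linear independence, and is a quantitative form of the normalisation argument in [1, Lemma 10].

Section 2 recalls the primal-dual framework. Section 3 describes the merit function and the step-size rules, and proves convergence for fixed $\mu$. Section 4 lets $\mu$ tend to zero.

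## 2 Primal-Dual Interior Point Methods

Write $w=(x,y,z)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The perturbed optimality conditions are

$$F(w;\mu)=\begin{pmatrix}\nabla f(x)-A(x)^Ty-z\\ g(x)\\ Xz-\mu e\end{pmatrix}=0,\qquad x,z>0. \tag{4}$$

Let $w_k$ be an iterate with $x_k,z_k>0$, and let $H_k$ approximate the Hessian of the Lagrangian. A subscript $k$ on a function denotes its value at $x_k$. We express the Newton direction through

$$d_k=\Delta x_k,\qquad y_k^+=y_k+\Delta y_k,\qquad z_k^+=z_k+\Delta z_k .$$

The Newton system [1, (8)] then reads

$$\nabla f_k+H_kd_k=A_k^Ty_k^++z_k^+, \tag{5a}$$

$$A_kd_k=-g_k, \tag{5b}$$

$$Z_kd_k+X_kz_k^+=\mu e. \tag{5c}$$

Eliminating $z_k^+$ from (5a) gives

$$\nabla B_k=A_k^Ty_k^+-W_kd_k,\qquad W_k=H_k+X_k^{-1}Z_k. \tag{6}$$

If $H_k$ is positive definite and $A_k$ has full row rank, then (5b) and (6) have a unique solution, and hence so does (5).

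Fix $\gamma\in(0,1)$. The maximum primal step $\alpha_k^{\max}$ is the largest $\alpha\in(0,1]$ for which

$$x_k+\alpha d_k\ge(1-\gamma)x_k. \tag{7}$$

## 3 Merit function and step-size rules

In this section $\mu>0$ is fixed. Norms are Euclidean. Constants, including those implied by $O(\cdot)$, may depend on $\mu$ and on the run of the algorithm, but not on $k$ or on the trial step. For a finite or infinite sequence of positive iterates, put

$$I=\{j:\ \inf_k x_k^{(j)}=0\}.$$

**Assumptions:**

**A1:** The functions $f$ and $g$ are twice continuously differentiable.

**A2:** The sequence $\{x_k\}$ is bounded, and $A(x)$ has full row rank for $x>0$. At each point $x$ in the closure of $\{x_k\}$, the columns of $A(x)^T$ and the coordinate vectors $e_j$, $j\in I$, are together linearly independent.

**A3:** The matrices $H_k$ are symmetric, and there is $M_1>0$ such that, for all $k$ and $v$,

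$$\|v\|^2/M_1\le v^TH_kv\le M_1\|v\|^2. \tag{8}$$

These are Assumptions A1 and A2 and inequality (14) of [1]. There the independence condition is imposed without restriction on $x$, whereas we list the points at which it is used. Note that A2 is inherited by subsequences. The strict complementarity and second order conditions of [1] are not needed for either theorem.

### 3.1 Description of the merit function

For a penalty parameter $c\ge0$, Fletcher's function for problem (3) is

$$\phi(x;c)=B(x)-\hat y(x)^Tg(x)+\frac c2\|g(x)\|^2,\qquad \hat y(x)=\big[A(x)A(x)^T\big]^{-1}A(x)\nabla B(x). \tag{9}$$

This function need not act as a barrier, since $\hat y$ involves $\mu X^{-1}e$. For example, take $f=0$ and $g(x)=x^{(1)}+x^{(2)}-1$. At $x=(t,\tfrac12)$ we have $-\hat y(x)g(x)=\mu t-\mu/(4t)$. Thus $\phi\to-\infty$ as $t\downarrow0$, whatever the value of $c$.

To avoid differentiating $\hat y$, the slope of $\phi$ along $d_k$ is estimated, for a trial step $\alpha$, by

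$$s_k(\alpha,c)=(\nabla B_k-A_k^T\hat y_k)^Td_k-\frac1\alpha\big[\hat y(x_k+\alpha d_k)-\hat y_k\big]^Tg_k-c\|g_k\|^2. \tag{10}$$

This is the quantity denoted by $\Phi_k'(0)$ in [1, (21)].

### 3.2 Penalty parameter selection and step size rules

Fix $\rho\in(0,1)$ and $0<\beta_1\le\beta_2<1$. The penalty parameter is governed by the descent condition

$$s_k(\alpha,c)\le-\tfrac12\big(d_k^TW_kd_k+c\|g_k\|^2\big), \tag{11}$$

and the primal step by the Armijo condition

$$\phi(x_k+\alpha d_k;c)\le\phi(x_k;c)+\rho\alpha\, s_k(\alpha,c). \tag{12}$$

The dual step is restricted by the bounds

$$\min\Big\{z_k^{(j)},\frac{m\mu}{2x_{k+1}^{(j)}}\Big\}\le z_{k+1}^{(j)}\le\max\Big\{z_k^{(j)},\frac{2M\mu}{x_{k+1}^{(j)}}\Big\},\qquad j=1,\dots,n, \tag{13}$$

where $0<m\le1\le M$ stay constant while $\mu$ is fixed. These are the box constraints [1, (25)–(29)], divided by $x_{k+1}^{(j)}$.

**Algorithm 1** (fixed barrier parameter)

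Start from $w_0$ with $x_0,z_0>0$, and from $c\ge0$ and $\eta>0$. For $k=0,1,\dots$:

1. Stop if $\|F(w_k;\mu)\|\le\eta\mu$.
2. Solve (5), and set $\alpha=\alpha_k^{\max}$.
3. If (11) fails, replace $c$ by a number, at least $2c$, for which it holds.
4. If (12) fails, replace $\alpha$ by a number in $[\beta_1\alpha,\beta_2\alpha]$ and return to Step 3.
5. Set $x_{k+1}=x_k+\alpha d_k$.
6. Set $z_{k+1}=z_k+\alpha_z\Delta z_k$, with the largest $\alpha_z\in[0,1]$ allowed by (13). Set $y_{k+1}=y_k+\alpha_z\Delta y_k$ or $y_{k+1}=y_k^+$.

This is Algorithm 1 of [1], read as follows. The maximum in [1, (12)] must be a minimum to preserve positivity, which gives (7). The transposes in [1, (16)] are arranged as in (9). The vector $\nabla g_k\Delta x_k$ in [1, (23)] is a misprint for the scalar $\nabla B_k^T\Delta x_k$, and with this correction that formula is an instance of Step 3. Finally, (11) is tested at every trial step, as in the text of [1] and the proof of its Lemma 4, although the displayed pseudocode shows the test only once.

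Our first lemma expresses linear independence as an estimate for multipliers.

**Lemma 1** *Let A1 and A2 hold. There is a constant $C$ such that, for all $k$, $y\in\mathbb R^q$ and $z\in\mathbb R^n$,*

$$\|y\|+\|z\|\le C\Big(\|A_k^Ty+z\|+\sum_{j\notin I}|z^{(j)}|\Big).$$

**Proof** Let $x$ range over the closure of $\{x_k\}$, and let $\|y\|+\|z\|=1$. On this compact set the function $\|A(x)^Ty+z\|+\sum_{j\notin I}|z^{(j)}|$ is continuous, and by A2 it has no zero. Its minimum is therefore positive, and the estimate follows by homogeneity. •

The next lemma is the main step. It makes no use of the merit function.

**Lemma 2** *Let A1–A3 hold. In Algorithm 1, the sequences $\{d_k\}$, $\{y_k^+\}$ and $\{z_k^+\}$ are bounded, and all components of $x_k$ and $z_k$ are bounded above and away from zero.*

**Proof** By induction on (13), an upper bound on $x_k^{(j)}$ gives a positive lower bound on $z_k^{(j)}$, and a positive lower bound on $x_k^{(j)}$ gives an upper bound on $z_k^{(j)}$. Hence $z_k^{(j)}$ is bounded away from zero for every $j$, and is bounded above for $j\notin I$.

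We drop the subscript $k$. For $j\notin I$, equation (5c) gives

$$z^{+(j)}=\frac{\mu-z^{(j)}d^{(j)}}{x^{(j)}}=O(1+\|d\|).$$

By (5a), also $A^Ty^++z^+=O(1+\|d\|)$. Lemma 1 therefore yields

$$\|y^+\|+\|z^+\|=O(1+\|d\|). \tag{14}$$

For every $j$, multiplying (5c) by $z^{+(j)}/z^{(j)}$ gives

$$d^{(j)}z^{+(j)}=\frac{\mu z^{+(j)}-x^{(j)}(z^{+(j)})^2}{z^{(j)}}\le\frac{\mu\,|z^{+(j)}|}{z^{(j)}}=O(1+\|d\|).$$

Now take the inner product of (5a) with $d$, and use (8), (5b) and (14):

$$\|d\|^2/M_1\le d^THd=-\nabla f^Td-g^Ty^++d^Tz^+\le O(1+\|d\|).$$

Thus $d$ is bounded, and by (14) so are $y^+$ and $z^+$.

Choose $C_1>0$ with $\|z_k^+\|\le C_1$ for all $k$. By (5c), $z^{(j)}d^{(j)}\ge\mu-C_1x^{(j)}$. So a coordinate of $x$ smaller than $\mu/C_1$ cannot decrease. By (7), any other coordinate is at least $(1-\gamma)\mu/C_1$ after the step. Consequently

$$x_k^{(j)}\ge\min\{x_0^{(j)},\,(1-\gamma)\mu/C_1\}\quad\text{for all }j\text{ and }k.$$

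The upper bound on $z_k$ now follows from the first sentence of the proof. •

By Lemma 2 and (7), all iterates $x_k$ and all trial points lie in a compact box $Q$ inside the open positive orthant. Moreover, $W_k$ is bounded and $\alpha_k^{\max}$ is bounded away from zero. This remains true if the run has only finitely many iterates because some line search does not end. The next lemma excludes that possibility.

**Lemma 3** *Let A1–A3 hold. Then Step 3 can always be carried out, $c$ changes only finitely often, and every line search ends. There is $\kappa>0$ such that every accepted step satisfies, with the current value of $c$,*

$$\phi(x_{k+1};c)\le\phi(x_k;c)-\kappa\|d_k\|^2 .$$

**Proof** Drop the subscript $k$, and write $x'=x+\alpha d$, $\hat y=\hat y(x)$, $\hat y'=\hat y(x')$ and $s=s_k(\alpha,c)$. Substituting (6) into (10) and using (5b), we obtain

$$s=-d^TWd-c\|g\|^2-g^Tu,\qquad u=(y^+-\hat y)+\frac{\hat y'-\hat y}{\alpha}. \tag{15}$$

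Substituting (6) into (9) gives $y^+-\hat y=(AA^T)^{-1}AWd$. Also, the function $\hat y(\cdot)$ is continuously differentiable, hence Lipschitz, on $Q$. Therefore $\|u\|\le L\|d\|$, with $L$ independent of $k$, $\alpha$ and $c$.

By (15), condition (11) is equivalent to $-2g^Tu\le d^TWd+c\|g\|^2$. This holds for every $c$ if $g=0$. It holds in all cases once $c\ge M_1L^2$, because

$$2L\|g\|\|d\|\le\|d\|^2/M_1+M_1L^2\|g\|^2\le d^TWd+M_1L^2\|g\|^2 .$$

So Step 3 is always possible. The first change of $c$ makes it positive, and each later change at least doubles it. Hence there are only finitely many changes.

Next, freeze the multiplier $\hat y$ and put $P(\xi)=B(\xi)-\hat y^Tg(\xi)+\frac c2\|g(\xi)\|^2$. Since $\hat y$ and $c$ are bounded, the Hessian of $P$ is uniformly bounded on $Q$. From (9), (10) and (5b),

$$\begin{aligned}\phi(x';c)-\phi(x;c)-\alpha s&=\big[P(x')-P(x)-\alpha\nabla P(x)^Td\big]-(\hat y'-\hat y)^T\big(g(x')-g(x)\big)\\&\le L'\alpha^2\|d\|^2\end{aligned}$$

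for a constant $L'>0$, by Taylor's theorem and the Lipschitz continuity of $\hat y(\cdot)$ and $g$.

After Step 3, condition (11) gives $s\le-\|d\|^2/(2M_1)$. Thus (12) holds whenever

$$\alpha\le\bar\alpha=\frac{1-\rho}{2M_1L'}.$$

Every line search therefore ends, with $\alpha\ge\min\{\alpha_k^{\max},\beta_1\bar\alpha\}$. This is at least some constant $\alpha_*>0$, and (12) gives the result with $\kappa=\rho\alpha_*/(2M_1)$. •

We can now prove the first theorem of [1].

**Theorem 1** *Let A1–A3 hold and let $\mu>0$ be fixed. Then Algorithm 1 stops after finitely many iterations, at a point with $x_k,z_k>0$ and $\|F(w_k;\mu)\|\le\eta\mu$. If the stopping test is omitted and A1–A3 hold for the resulting infinite run, then $\{w_k\}$ is bounded,*

$$\sum_k\|F(w_k;\mu)\|^2<\infty,$$

*and every limit point of $\{w_k\}$ satisfies the perturbed optimality conditions (4).*

**Proof** By Lemma 3, each iteration is completed. It suffices to prove the assertions about an infinite run, since they imply that the stopping test is eventually passed.

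The parameter $c$ is eventually constant, and $\phi(\cdot\,;c)$ is bounded below on $Q$. Lemma 3 therefore gives $\sum_k\|d_k\|^2<\infty$. The Newton equations (5) say that

$$F(x_k,y_k^+,z_k^+;\mu)=-(H_kd_k,\ A_kd_k,\ Z_kd_k)=O(\|d_k\|).$$

For bounded multipliers, $F$ is uniformly Lipschitz in $x\in Q$. As $\|x_{k+1}-x_k\|\le\|d_k\|$, it follows that

$$F(x_{k+1},y_k^+,z_k^+;\mu)=O(\|d_k\|). \tag{16}$$

The last block of (16) shows that $x_{k+1}^{(j)}z_k^{+(j)}\to\mu$ for each $j$. For large $k$ these products lie in $[m\mu/2,\,2M\mu]$, so (13) allows $\alpha_z=1$. Then $w_{k+1}=(x_{k+1},y_k^+,z_k^+)$. Square summability follows from (16), and boundedness from Lemma 2. Every limit point has $x,z>0$ by Lemma 2, and is a zero of $F(\cdot\,;\mu)$ by continuity. •

## 4 Global convergence

We now let the barrier parameter run through a positive sequence $\mu^l\to0$, for example $\mu^{l+1}=\theta\mu^l$ with $\theta\in(0,1)$.

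**Algorithm 2**

Choose $\epsilon_0>0$ and the starting data of Algorithm 1. For $l=0,1,\dots$:

1. Run Algorithm 1 with $\mu=\mu^l$ from the current point and penalty parameter. Call its output $\tilde w^l=(\tilde x^l,\tilde y^l,\tilde z^l)$.
2. Stop if $\|F(\tilde w^l;0)\|\le\epsilon_0$.

Suppose that A1–A3 hold for the iterates of Algorithm 2. They then hold for each call of Algorithm 1, so by Theorem 1 each call returns a point with

$$\tilde x^l,\tilde z^l>0,\qquad\|F(\tilde w^l;\mu^l)\|\le\eta\mu^l. \tag{17}$$

It follows that

$$\|F(\tilde w^l;0)\|\le(\eta+\sqrt n)\,\mu^l, \tag{18}$$

and Algorithm 2 terminates. The second theorem of [1] describes what happens if the outer iterations continue indefinitely. Its proof is another application of Lemma 1.

**Theorem 2** *Let $\mu^l>0$ tend to zero, and let $\{\tilde w^l\}$ satisfy (17). Suppose that A1 holds and that A2 holds for $\{\tilde x^l\}$, as it does if these points are taken from a sequence $\{x_k\}$ satisfying A2. Then $\{\tilde w^l\}$ is bounded, and each of its limit points satisfies the first order optimality conditions (2).*

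**Proof** Let $I$ be the index set associated with $\{\tilde x^l\}$. By (18) and the boundedness of $\{\tilde x^l\}$, the vectors $A(\tilde x^l)^T\tilde y^l+\tilde z^l$ and the products $\tilde x^{l(j)}\tilde z^{l(j)}$ are bounded. Hence $\tilde z^{l(j)}$ is bounded for $j\notin I$. Lemma 1 now bounds $(\tilde y^l,\tilde z^l)$. Passing to the limit in (18) along any convergent subsequence gives (2). •

If (2) has only one solution, Theorem 2 shows that the whole sequence converges to it. The same applies to (4) and Theorem 1. We make no further claim about convergence of the whole sequence.

In particular, the inference from boundedness to convergence in the proof of [1, Theorem 2] is not valid under (17). Take $\eta=1$,

$$f(x)=(x^{(1)}-1)^2(x^{(1)}-3)^2,\qquad g(x)=x^{(2)}-1,$$

and

$$\tilde x^l=(2+(-1)^l,\,1),\qquad \tilde y^l=-\mu^l,\qquad \tilde z^l=\mu^l(\tilde X^l)^{-1}e.$$

Then A1, A2 and (17) hold, but the sequence has two limit points. Both satisfy strict complementarity and the second order sufficiency condition.

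Finally, these two remaining assumptions of [1] serve to identify a limit point $w_*$ as a minimiser. Suppose that $x_*+z_*>0$, and that the Hessian of $f-y_*^Tg$ at $x_*$ is positive definite on

$$\{v:\ A(x_*)v=0,\ \ v^{(j)}=0\text{ whenever }x_*^{(j)}=0\}.$$

Since $w_*$ satisfies (2), the classical second order sufficiency theorem [2] shows that $x_*$ is a strict local minimiser of (1).
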